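# Orlicz-Wasserstein Transport on a Graph: Almost-Linear Time and the Optimal Dependence on Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to approximate Orlicz-Wasserstein (OW), and its unbalanced version Orlicz-EPT, for measures on a weighted graph with $m$ edges. These distances are usually computed from the full distance matrix, and their cost has motivated a line of Sobolev-type surrogates. We show that, for every $N$-function and every fixed $\varepsilon>0$, a $(1+\varepsilon)$-optimal plan can be found deterministically in time $m^{1+o(1)}$. Our main result determines the dependence on $\varepsilon$. For every $p$-Wasserstein distance with $1<p<\infty$, and for the standard exponential $N$-functions, time $m^{1+o(1)}\min\{\varepsilon^{-1/2},m\}$ suffices. Under the $k$-Cycle hypothesis, this is optimal at every polynomial accuracy, even for estimating the value alone. More generally, the sharp exponent is $1/(1+\beta)$ for $N$-functions of moderate growth with a $\beta$-Hölder derivative. The algorithm represents all dual slacks by a sparse flow network, whose size is controlled by an exchange argument for nearly tight paths.

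## 1 Introduction

Orlicz-Wasserstein (OW) measures the displacement of a transport plan in the Luxemburg norm of a convex function $\Phi$ [26]. Powers give the $p$-Wasserstein distances $W_p$. Faster growing functions are used for Bayesian mixture models [17] and for log-concave sampling [3]. For measures of different total mass on a graph, Le, Nguyen, Hino and Fukumizu [22] introduce Orlicz-EPT, an Orlicz version of entropy partial transport. It adds a reservoir point to the graph, following Caffarelli and McCann [10].

The standard algorithms for these distances work with all pairwise graph distances, so they take at least quadratic time on a sparse graph. This has motivated Sobolev transport [20], its Orlicz generalization [21], and Orlicz-Sobolev transport (OST) [22]. These surrogates are fast, but they do not approximate OW. For example, take $\delta_x$ and $(1-a)\delta_x+a\delta_y$ on a unit edge. Their OST is proportional to $a$, while $W_2=\sqrt a$.

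In this work, we ask how fast OW and Orlicz-EPT themselves can be computed. For a linear cost, transport on a graph is a minimum-cost flow, which can be found exactly in almost-linear time [9, 11]. For a nonlinear cost, the price of a path is no longer a sum over its edges, and this reduction fails. We know of no published subquadratic $(1+\varepsilon)$-approximation on general sparse graphs, even for $W_2$.

**Contribution.** For a graph with $m$ edges, we prove the following.

- For every $N$-function, OW and the transport term of Orlicz-EPT can be approximated within $1+\varepsilon$ in time $m^{1+o(1)}$ whenever $\varepsilon\ge m^{-o(1)}$ (Theorem 3.2).
- For smooth $N$-functions, including $t^p$, $e^t-t-1$ and $e^{t^2}-1$, time $m^{1+o(1)}/\sqrt\varepsilon$ suffices at every polynomial accuracy (Theorem 4.5). For instance, relative error $1/m$ costs $m^{3/2+o(1)}$.
- For these three families, any polynomial improvement on $m\min\{\varepsilon^{-1/2},m\}$ would refute the $k$-Cycle hypothesis (Theorem 5.2). Both bounds extend to Hölder derivatives, with matching exponents.

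**Organization.** §2 fixes the setting. §3 treats arbitrary $N$-functions, and §4 gives the main algorithm. §5 shows its optimality. We discuss related work in §6 and conclude in §7. The proofs are in Appendix A, and the examples are verified in Appendix B.

## 2 Preliminaries

**Graph.** Let $\mathbb G=(V,E)$ be connected and undirected, with $m$ edges, positive integer edge lengths, and shortest-path metric $d$. We need neither a root nor uniqueness of shortest paths.

**$N$-functions.** An $N$-function is a convex, strictly increasing $\Phi:[0,\infty)\to[0,\infty)$ such that $\Phi(t)/t$ tends to $0$ at $0$ and to $\infty$ at $\infty$. Convexity gives $\Phi(\theta t)\ge\theta\Phi(t)$ for $\theta\ge1$. Derivatives are right derivatives. Throughout, $\Phi$ is fixed.

**OW and Orlicz-EPT.** Let $\hat V=V\cup\{\hat s\}$. Extend $d$ to $\hat d$ on $\hat V\times\hat V$ by prescribing arbitrary nonnegative values on the pairs that involve $\hat s$. For probability measures $\hat\mu,\hat\nu$ on $\hat V$ and a plan $\pi$ with these marginals, put
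$$
\|\pi\|_\Phi=\inf\Big\{t>0:\sum_{x,y}\Phi\big(\hat d(x,y)/t\big)\,\pi(x,y)\le1\Big\},\qquad W_\Phi=\min_\pi\|\pi\|_\Phi .
$$
If $\hat s$ has no mass, then $W_\Phi$ is OW.

Orlicz-EPT [22] has parameters $b>0$, $\lambda\ge0$ and weights $w_1,w_2\ge0$. It multiplies the edge lengths by $b$ and sets
$$
\hat d(x,\hat s)=w_1(x)+b\lambda,\qquad \hat d(\hat s,y)=w_2(y)+b\lambda,\qquad \hat d(\hat s,\hat s)=b\lambda .
$$
For nonnegative measures $\mu,\nu$ with $Z=\mu(V)+\nu(V)$, it takes $\hat\mu=(\mu+\nu(V)\delta_{\hat s})/Z$ and $\hat\nu=(\nu+\mu(V)\delta_{\hat s})/Z$. Its value is $Z(W_\Phi-b\lambda)$. This number can have either sign, so relative errors always refer to the transport term $W_\Phi$.

An **$\varepsilon$-solution**, for $0<\varepsilon\le1$, is a plan $\pi$, listed by its nonzero entries, and a number $\widetilde W$ with
$$
W_\Phi\le\|\pi\|_\Phi\le\widetilde W\le(1+\varepsilon)W_\Phi .
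$$

**Model.** The edge lengths and the values of $\hat d$ are integers at most $U$. All masses are multiples of $1/U_0$ for an integer $U_0\le U$. Both $U$ and $1/\varepsilon$ are bounded by a fixed power of $m$. A plan is *integral* if its entries are multiples of $1/U_0$. Every linear transport problem has an integral optimal plan.

Real arithmetic, comparisons, and evaluations of $\Phi,\Phi',\Phi^{-1}$ have unit cost. Only numbers of polynomial size are rounded. The notation $\widetilde O$ hides powers of $\log m$.

**Networks.** A *network* is a directed graph with real arc costs, with sources $x^-$ and sinks $y^+$ labelled by points of $\hat V$. No arc enters a source or leaves a sink. Only arcs incident to a source or sink may have negative cost. The *cost matrix* $K(x,y)$ is the least cost of a walk from $x^-$ to $y^+$, or $\infty$ if there is none. Gluing networks along their sources and sinks takes the entrywise minimum of their cost matrices.

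**Fact 2.1 (Minimum-cost flow [9, 11]).** *Consider a network with at most $M$ arcs, where $m\le M\le m^{O(1)}$, whose costs are polynomially bounded integers up to a common scaling. In deterministic time $M^{1+o(1)}$ one can compute $\Gamma=\min_\pi\langle K,\pi\rangle$. If $\Gamma<\infty$, one also obtains an integral optimal plan and functions $f_1,g_1$ with*
$$
f_1(x)-g_1(y)\le K(x,y),\qquad \langle f_1,\hat\mu\rangle-\langle g_1,\hat\nu\rangle=\Gamma .
$$

The cited algorithms return an integral optimal flow. The potentials come from one shortest-path computation with negative weights in the residual graph, which these algorithms also solve. Dynamic trees [25] list the endpoints and amounts of a path decomposition in time $\widetilde O(M)$.

## 3 Distance Filters: Almost-Linear Time for Every $N$-function

In this section, we build a sparse network that disconnects distant pairs and preserves the distances of close pairs exactly. Write $Q(\eta)=\exp\big(O(\sqrt{\log m\,\log(2/\eta)})\big)$, so that $Q(\eta)=m^{o(1)}$ for $\eta\ge m^{-o(1)}$.

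**Proposition 3.1 (Distance filter).** *Let $s>0$ and $m^{-O(1)}\le\eta\le1$. In time $mQ(\eta)$ one can build a network $H_s$ with nonnegative costs whose cost matrix $d_s$ satisfies, for all $x,y\in V$:*

1. *$d_s(x,y)\ge d(x,y)$;*
2. *$d_s(x,y)=\infty$ if $d(x,y)>(1+\eta)s$;*
3. *$d_s(x,y)=d(x,y)$ if $d(x,y)\le s$.*

See §A.1 for the proof. Charging one toll for each filter gives an approximation scheme with no assumption on $\Phi$.

**Theorem 3.2 (Arbitrary $N$-functions).** *For every $N$-function, an $\varepsilon$-solution can be computed deterministically in time $m^{1+o(1)}\min\{Q(\varepsilon),m\}$. The same holds for the bottleneck distance $W_\infty$.*

See §A.2 for the proof.

**Discussions.** For $\varepsilon=m^{-\gamma}$, the overhead $Q(\varepsilon)$ is $m^{O(\sqrt\gamma)}$. To reach the optimal overhead $m^{\gamma/2}$, we use filters only at a coarse accuracy. The fine accuracy will come from the exact equality in item 3.

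## 4 Slack Networks: Reaching the Optimal Dependence on Accuracy

In this section, we solve the transport problem by repeatedly approximating its dual slacks.

**Definition 4.1 (Smoothness).** Let $0\le\beta\le1$. An $N$-function is *$\beta$-smooth* if, for large $R$, there is a known $\Lambda=R^{o(1)}$, with $\Lambda\ge2$, such that
$$
\Phi'((1+h)t)\le(1+\Lambda h^\beta)\,\Phi'(t)\tag{1}
$$
whenever $t>0$, $0<h\le1/\Lambda$ and $\Phi((1+h)t)\le R$.

The following *standard $N$-functions* are $1$-smooth:
$$
t^p\ \ (1<p<\infty),\qquad e^t-t-1,\qquad e^{t^2}-1,\qquad (1+t)\log(1+t)-t .
$$
Every $N$-function with $\sup_t\Phi(2t)/\Phi(t)<\infty$ is $0$-smooth.

**Dual slacks.** Fix a convex, strictly increasing cost $c$ with $c(0)=0$. Assume that $c$ satisfies (1) for all $t>0$ and $0<h\le1/\Lambda$, with $\Lambda=m^{o(1)}$. Put $C(x,y)=c(\hat d(x,y))$ and $\mathrm{OPT}=\min_\pi\langle C,\pi\rangle$. Potentials $f,g$ are *feasible* if their slack
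$$
\sigma(x,y)=C(x,y)-f(x)+g(y)
$$
is nonnegative everywhere.

With $\psi=c^{-1}$, a pair has small slack when $d(x,y)$ is close to $\psi(f(x)-g(y))$. A network can add a source term, a path length and a sink term, so we linearize $\psi$. For $\beta=1$ and error $\delta$, this takes $\delta^{-1/2}$ intervals for $f(x)$ and $\delta^{-1/2}$ slopes. One copy of the graph for each combination would cost $m/\delta$. The key point is that feasibility makes each arc relevant to only $O(\delta^{-1/2})$ of these copies.

**Lemma 4.2 (Sparse linearization).** *Let $H$ be a network with $M$ arcs, nonnegative costs, and cost matrix $d_H$. Its sources carry values $f(x)$ in an interval $I=[a,a')$ of length at most $1$. Its sinks carry values $g(y)$ in an interval $I'$. Let $\psi$ be concave on an open interval containing $I-I'$, with*
$$
|\psi'|\le P,\qquad |\psi'(u)-\psi'(v)|\le P|u-v|^\beta\quad(u\ne v).
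$$
*Assume that $e(x,y):=d_H(x,y)-\psi(f(x)-g(y))\ge0$ for all sources and sinks. Then, for $m^{-O(1)}\le\delta\le1$, one can build in time $\widetilde O(M\delta^{-1/(1+\beta)})$ a network whose cost matrix satisfies*
$$
e\le K\le17e+8P\delta .
$$

See §A.3 for the proof. We apply the lemma inside the filters, which exclude the long paths that a linearized cost would undercharge.

**Proposition 4.3 (Slack network).** *There is $\alpha=\Lambda^{O(1)}$, with $\alpha\ge1$, for which the following holds. Given feasible $f,g$ and $m^{-O(1)}\le\delta\le1$, one can build in time $m^{1+o(1)}\delta^{-1/(1+\beta)}$ a network with*
$$
\sigma\le K\le\alpha(\sigma+\delta C)\quad\text{on }\hat V\times\hat V .
$$
*Its arc costs are bounded in absolute value by $m^{O(1)}\big(c(2U)+\|f\|_\infty+\|g\|_\infty\big)$.*

See §A.4 for the proof.

**Computation.** Start from $f=g=0$. Build the slack network, solve its flow problem, and add a $1/\alpha$ fraction of the resulting potentials to $f,g$. After a small correction that restores feasibility, repeat. The factor $\alpha$ affects the number of rounds but does not limit the final accuracy.

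**Proposition 4.4 (Refinement).** *Assume that $c(2U)\le m^{O(1)}$. In deterministic time $m^{1+o(1)}\varepsilon^{-1/(1+\beta)}$ one can compute an integral plan $\pi$ and a number $B$ with*
$$
\langle C,\pi\rangle\le B\le(1+\varepsilon)\mathrm{OPT}+\varepsilon .
$$

**Theorem 4.5 (Main algorithm).** *If $\Phi$ is $\beta$-smooth, an $\varepsilon$-solution for OW or Orlicz-EPT can be computed deterministically in time*
$$
m^{1+o(1)}\,\varepsilon^{-1/(1+\beta)} .
$$

These two results are proved in §A.5 and §A.6.

## 5 Optimality

In this section, we show that the exponent in Theorem 4.5 cannot be improved, under a standard assumption from fine-grained complexity.

**$k$-Cycle hypothesis [4, 23].** For every $\xi>0$ there is $k$ such that no randomized algorithm detects a directed $k$-cycle in a graph with $m$ arcs in time $O(m^{2-\xi})$.

**Definition 5.1 (Curvature).** An $N$-function is *$\beta$-curved* if, for large $R$, there are known numbers $\Lambda=R^{o(1)}$, $t_0$ and $\kappa$, with $\Lambda\ge2$ and $R\le\Phi(t_0)\le R^2$, such that $c(r)=\Phi(t_0r)/\Phi(t_0)$ satisfies
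$$
c(1+h)\ge1+\kappa h+|h|^{1+\beta}/\Lambda\qquad(|h|\le1/\Lambda).\tag{2}
$$

The standard $N$-functions are $1$-curved. For each $\beta\in[0,1]$, some $N$-function is both $\beta$-smooth and $\beta$-curved.

**Theorem 5.2 (Lower bound).** *Let $\Phi$ be $\beta$-smooth and $\beta$-curved. Let $0<\gamma\le1+\beta$ and $0<\xi<\gamma/(1+\beta)$. Suppose that a randomized algorithm estimates OW within a factor $1+m^{-\gamma}$ in time $O(m^{1+\gamma/(1+\beta)-\xi})$. Then, for every fixed $k$, directed $k$-cycles can be detected in time $\widetilde O(m^{2-\xi/2})$. The same holds for the transport term of Orlicz-EPT.*

See §A.7 for the proof. Combining it with Theorems 3.2 and 4.5 gives the whole trade-off.

**Corollary 5.3 (Complexity of OW on a graph).** *Assume the $k$-Cycle hypothesis. For every standard $N$-function and every $\varepsilon=m^{-\gamma}$ with $\gamma>0$, the time needed to approximate $W_\Phi$ within $1+\varepsilon$ is*
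$$
m^{1\pm o(1)}\min\{\varepsilon^{-1/2},\,m\}.
$$
*In particular, exact computation of $W_p$ takes time $m^{2-o(1)}$ for each $1<p<\infty$, whereas $W_1$ takes time $m^{1+o(1)}$.*

## 6 Related Works and Discussions

**Sobolev-type transport [20, 21, 22].** These works obtain speed by changing the distance. For Orlicz-EPT itself, [22] combines a binary search with Sinkhorn iterations [14] on a dense matrix. We keep their reservoir formulation and the outer search, and replace the inner solver.

**Fast transport algorithms.** Sato et al. [24] solve unbalanced problems with a linear cost on trees in quasi-linear time. Choromanski et al. [12] accelerate Sinkhorn iterations on graphs of bounded genus. Lahn et al. [19] give a logarithmic approximation of $W_p$ in general metrics.

The closest algorithms are those of Andoni and Zhang [7] for Euclidean space and of Andoni et al. [6] for metrics with fast nearest neighbor search. Both run minimum-cost flow on a sparse spanner of the ground cost, and Theorem 3.2 follows this pattern. In Theorem 4.5, the networks instead depend on the current potentials and approximate their slacks.

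**Hopsets.** Our filter combines ball growing [8] with the multiscale structure of hopsets [13, 15]. A hopset with a rounded length counter would give a result like Theorem 3.2. It would not suffice in §4, because its paths distort distances.

**Scaling and exchange arguments.** Improving potentials by solving coarse problems on reduced costs is classical [16, 18]. The exchange of path tails in Lemma 4.2 is an approximate form of the monotonicity used in Monge matrix searching [1].

**Lower bounds.** Probst Gutenberg, Vassilevska Williams and Wein [23] use graded offsets to reduce $k$-Cycle to partially dynamic shortest paths. Andoni, Naor and Neiman [5] use mass common to both measures as stepping stones. Our reduction combines these two devices, and uses the curvature of $\Phi$ to select matching indices.

**Limitations.** The results are asymptotic. They rely on a flow solver that is not yet practical, and we report no experiments. The lower bound is conditional. For $W_\infty$, and for $N$-functions that are not $0$-smooth, the optimal dependence on $\varepsilon$ remains open.

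## 7 Conclusion

OW and Orlicz-EPT admit almost-linear time approximation schemes on every graph. For the standard $N$-functions, relative accuracy $\varepsilon$ costs an additional factor $\varepsilon^{-1/2}$, until the time to compute all pairwise distances is reached. Under the $k$-Cycle hypothesis, no part of this trade-off can be improved by a polynomial factor.

## Appendix A. Detailed Proofs

### A.1 Proof for Proposition 3.1

Set
$$
q=\lceil10/\eta\rceil+2,\qquad k=\big\lceil\sqrt{\log(2m)/\log q}\,\big\rceil,\qquad \tau=(2m)^{1/k},\qquad r_i=sq^{i-k}\quad(0\le i\le k).
$$
Let $B(a,r)$ be the closed ball in $V$, and let its volume be the sum of its degrees.

**Centers.** While some node $a$ is uncovered, make it a center. Its *level* is the least $i$ with
$$
\operatorname{vol}B(a,r_{i+1})\le\tau\operatorname{vol}B(a,r_i).
$$
Volumes lie in $[1,2m]$, so $i\le k-1$. Call $B(a,2r_i)$ the *entry set* of $a$, and mark it as covered. Let $G_a$ consist of all edges with an endpoint in $B(a,r_{i+1})$, and let $d^a$ be its metric.

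Two centers of level $i$ are more than $2r_i$ apart, so their balls of radius $r_i$ are disjoint. Hence the graphs $G_a$ have at most $2mk\tau$ edges in total. Truncated Dijkstra searches find all these objects, and the values $d^a(a,\cdot)$, in time $\widetilde O(mk\tau)$.

**The network.** Take nodes $(v,j)$ for $v\in V$ and integers $0\le j\le(1+\eta)q^k$. We call $j$ the counter. Put $x^-=(x,0)$, and join every $(y,j)$ to $y^+$ at cost zero.

For each center $a$, of level $i$, and each $j$, add a copy of $G_a$. Its edges are directed both ways and cost their lengths. Add arcs of cost zero:

- from $(u,j)$ to the copy of $u$, for each $u$ in the entry set;
- from the copy of each $v$ to $\big(v,\ j+\lceil(d^a(a,v)+2r_i)/r_0\rceil\big)$, if that node exists.

The size is $O(q^kmk\tau)\le mQ(\eta)$.

**Items 1 and 2.** A walk in the network projects to a walk in $\mathbb G$ of the same length. This gives item 1. Passing through a copy from $u$ to $v$ raises the counter by at least $d(u,v)/r_0$. So a walk from $x^-$ to $y^+$ forces $d(x,y)\le(1+\eta)q^kr_0=(1+\eta)s$.

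**Item 3.** Follow a shortest path from $x$ to $y$. At the current node $u\ne y$, choose a center $a$, of level $i$, whose entry set contains $u$. Let $v$ be the first later node outside $B(a,r_{i+1})$, or $v=y$ if there is none.

The segment from $u$ to $v$ lies in $G_a$, and so does a shortest path from $a$ to $u$. Thus $d^a(a,v)\le2r_i+d(u,v)$. Traversing the segment in a copy of $G_a$ raises the counter by at most $(d(u,v)+5r_i)/r_0$.

If $v$ is outside the ball, then $d(u,v)\ge(q-2)r_i$, so $5r_i\le\eta\,d(u,v)/2$. The other case occurs at most once, and there $5r_i\le5s/q\le\eta s/2$. The final counter is therefore at most $(1+\eta)s/r_0$, and the whole path lifts to the network. ∎

### A.2 Proof for Theorem 3.2

We first isolate the outer search. An *$\varepsilon$-test* takes $t>0$ and either rejects or returns an integral plan with $\|\pi\|_\Phi\le(1+\varepsilon)t$. It may not reject when $t\ge(1+\varepsilon)W_\Phi$.

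**Lemma A.1.** *A $7\varepsilon$-solution can be found by $O(\log m)$ calls to an $\varepsilon$-test, all with $m^{-O(1)}\le t\le m^{O(1)}$.*

*Proof.* Put $t_-=1/(3U\Phi^{-1}(1))$ and $t_+=2U/\Phi^{-1}(1)$. An integral plan of nonzero norm puts mass at least $1/U$ on a pair with $\hat d\ge1$. Its norm is thus at least $1/\Phi^{-1}(U)\ge3t_-$. So if $t_-$ is accepted, the returned plan has norm zero and we are done.

Otherwise, note that $t_+\ge2W_\Phi$ is accepted. Bisect, keeping $t_-$ rejected and $t_+$ accepted, until $t_+\le(1+\varepsilon)t_-$. Return the plan for $t_+$ and $\widetilde W=(1+\varepsilon)t_+$. Since $t_-<(1+\varepsilon)W_\Phi$, we have $\widetilde W\le(1+\varepsilon)^3W_\Phi\le(1+7\varepsilon)W_\Phi$. ∎

It remains to build a test. Call $(x,y)$ *explicit* if $x=y$ or if it involves $\hat s$. There are $O(m)$ explicit pairs, and every other pair has $1\le d(x,y)\le U$.

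Take $\eta=\varepsilon/3$. For each power $s$ of $1+\eta$ in $[1,(1+\eta)U]$, take $H_s$ with all costs set to zero. Put the toll $\Phi((1+\eta)s/t)$ on the arcs leaving its sources. Add one arc with toll $\Phi(\hat d/t)$ for each explicit pair. By Proposition 3.1, the glued network satisfies
$$
\Phi(\hat d/t)\le K\le\Phi\big((1+\varepsilon)\hat d/t\big).
$$
Delete the arcs with toll above $U$, and round the other tolls up to multiples of $\varepsilon$. Apply Fact 2.1, and accept if $\Gamma\le1+\varepsilon$. By convexity, an accepted plan has norm at most $(1+\varepsilon)t$.

If $t\ge(1+\varepsilon)W_\Phi$, some integral plan has $\langle K,\pi\rangle\le1$ before deletion and rounding. It uses no toll above $U$, and each of its paths pays one toll. Hence $\Gamma\le1+\varepsilon$, as required. The time is $m^{1+o(1)}Q(\varepsilon)$.

Alternatively, compute all distances and treat every pair as explicit. This takes time $m^{2+o(1)}$.

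For $W_\infty$, keep only the filters with $(1+\eta)s\le t$ and the explicit pairs with $\hat d\le t$, and accept if a flow exists. The search is the same, with $\Phi^{-1}(1)$ replaced by $1$. ∎

### A.3 Proof for Lemma 4.2

Divide the costs and $\psi$ by $P$, so that $P=1$. Translate $f$ and $g$ by the same constant, so that $I$ starts at $0$. A walk $\gamma$ from $x^-$ to $y^+$, of cost $|\gamma|$, has *excess*
$$
e(\gamma)=|\gamma|-\psi(f(x)-g(y))\ge0 .
$$
For levels $l=0,\dots,L$, where $L=\lceil\log_2(1/\delta)/(1+\beta)\rceil$, put
$$
w_l=2^{-l},\qquad \theta_l=2^{-\lfloor\beta l\rfloor},\qquad z_l=w_l\theta_l .
$$
Then $w_l^\beta\le\theta_l\le2w_l^\beta$, $\ z_l/4\le z_{l+1}\le z_l$, and $z_L\le2\delta$. We omit the index $l$ when the level is fixed.

**Classes.** For integers $i,j$ with $iw\in I$ and $|j|\le1/\theta$, the *class* $(i,j)$ consists of the sources and sinks with
$$
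f(x)\in[iw,(i+1)w),\qquad \psi'(iw-g(y))\in[j\theta,(j+1)\theta).
$$
At each level, every source-sink pair belongs to exactly one class. For a walk joining such a pair, define
$$
e_{ij}(\gamma)=|\gamma|-j\theta\,(f(x)-iw)-\psi(iw-g(y)).
$$
For $u\in[iw,f(x)]$ we have $|\psi'(u-g(y))-j\theta|\le2\theta$. Integrating gives
$$
|e_{ij}(\gamma)-e(\gamma)|\le2z.\tag{3}
$$

Call $(i,j)$ at level $l$ a *parent* of $(i',j')$ at level $l+1$ if $i=\lfloor i'/2\rfloor$ and $|j\theta_l-j'\theta_{l+1}|\le2\theta_l$. Each class has at most $18$ children. By the Hölder bound on $\psi'$, the class of a pair at level $l$ is a parent of its class at level $l+1$.

**Subgraphs.** There are at most three classes at level $0$. Each receives a copy of $H$, without the sources and sinks outside the class.

A class at a later level starts from the union of the subgraphs of its parents, again without the sources and sinks outside the class. It keeps an arc exactly when that arc lies on a source-sink walk in this union with $e_{ij}\le3z$. The quantity $e_{ij}$ is a source term plus a length plus a sink term. So one forward and one backward Dijkstra search find the kept arcs. Classes with an empty union are never examined.

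By (3) and induction on $l$:

> (∗) A walk with $e(\gamma)\le z_l$ lies in the subgraph of its class at level $l$.

**The network.** Glue disjoint copies of all these subgraphs along sources and sinks. In each copy, add the source and sink terms, and the constant $2z$, to the terminal arcs. A walk then costs $e_{ij}(\gamma)+2z$, which lies in $[e(\gamma),e(\gamma)+4z]$. This gives $K\ge e$.

For the upper bound, let $\gamma$ be a cheapest walk from $x^-$ to $y^+$ in $H$. Take the largest $l\le L$ with $e(\gamma)\le z_l$, or $l=0$ if there is none. The walk survives at this level by (∗) or by the definition of level $0$. Moreover $z_l\le\max\{4e(\gamma),z_L\}$. Hence $K(x,y)\le17e(x,y)+8\delta$.

**Size.** We claim that an arc is kept by at most $22\cdot2^l$ classes of level $l\ge1$.

Suppose that $(i,j)$ and $(i',j')$ both keep it, with $D=i'-i\ge2$. By (3), these classes contain walks $\gamma$ and $\gamma'$ through the arc, each of excess at most $5z$. Let $\gamma$ join $x^-$ to $y^+$, and let $\gamma'$ join $x'^-$ to $y'^+$.

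Exchange their tails at the common arc. The two new walks have the same total length, and both have nonnegative excess. Therefore
$$
\psi(f(x)-g(y'))+\psi(f(x')-g(y))\le\psi(f(x)-g(y))+\psi(f(x')-g(y'))+10z .
$$
Equivalently,
$$
\int_{f(x)}^{f(x')}\big[\psi'(u-g(y))-\psi'(u-g(y'))\big]\,du\le10w\theta.\tag{4}
$$
The interval of integration has length at least $w$. On it, $|u-iw|\le(D+1)w$ and $|u-i'w|\le Dw$, so
$$
\psi'(u-g(y))\ge(j-D-1)\theta,\qquad \psi'(u-g(y'))\le(j'+1+D)\theta .
$$
Now (4) gives $j-j'\le2D+12\le8D$. Consequently $j+9i<j'+9i'$.

Among the classes keeping the arc, two with the same value of $j+9i$ must therefore have first indices differing by at most one. So each value is taken at most twice. Since $0\le i<2^l$ and $|j|\le2^l$, there are at most $11\cdot2^l$ values. This proves the claim.

Each subgraph is passed to at most $18$ children. Hence all kept and examined subgraphs together have $O(2^LM)=O(M\delta^{-1/(1+\beta)})$ arcs, and the time bound follows. ∎

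### A.4 Proof for Proposition 4.3

Give each explicit pair, as defined in §A.2, one arc of cost $\sigma(x,y)$. Put $\eta=1/(6\Lambda)$. For each power $s$ of $1+\eta$ in $[1,(1+\eta)U]$, we build a network such that:

- its cost matrix is at least $\sigma$ on all pairs;
- it is at most $\alpha(\sigma+\delta C)$ on the *target pairs*, those with $s/(1+\eta)\le d(x,y)\le s$.

Gluing these $m^{o(1)}$ networks proves the proposition.

**Normalization.** Rescale lengths and costs so that $s=1$ and $c(1)=1$. This preserves (1). Let $J=[1-2\eta,1+2\eta]$. The ratio of its endpoints is at most $1+1/\Lambda$, so $c'$ varies on $J$ by a factor at most $1+\Lambda$. Convexity gives $c'(1)\ge1$ and $2\eta\,c'(1-2\eta)\le1$.

Together with (1), these facts give a number $P=\Lambda^{O(1)}$ such that
$$
P^{-1}\le c'\le P\ \text{ on }J,\qquad P^{-1}\le c(1-\eta)\le c(1+\eta)\le P,\tag{5}
$$
and such that $\psi=c^{-1}$ meets the bounds of Lemma 4.2 on the interior of $c(J)$. For the last point, use $\psi'=1/(c'\circ\psi)$. Put $w_*=\eta/(4P)$. Let $H$ be the filter of Proposition 3.1, which has $m^{1+o(1)}$ arcs.

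**Large slack.** Take a copy of $H$ with zero costs. Add terms on its terminal arcs so that a walk from $x^-$ to $y^+$ costs $c(1+\eta)-f(x)+g(y)$. By item 2 of Proposition 3.1, this is at least $\sigma(x,y)$. For a target pair with $\sigma>w_*$, it is at most $\sigma+P\le(1+P/w_*)\sigma$.

**Blocks.** Partition $\mathbb R$ into intervals $[aw_*,(a+1)w_*)$, $a\in\mathbb Z$. A *block* is a pair $(I,I')$ of these intervals such that $I-I'$ lies in the interior of $c(J)$.

Discard the nodes of $H$ that no source reaches. For each other node $v$, let $F(v)$ be the largest $f(x)$ among the sources that reach $v$. Graph searches from the sources, in decreasing order of $f$, compute $F$ in near-linear time.

Let $H_{I,I'}$ be the subgraph induced by the nodes $v$ for which both $I$ and $I'$ meet $[F(v)-P,F(v)]$. Keep only its sources with $f(x)\in I$ and its sinks with $g(y)\in I'$. Each node belongs to at most $(P/w_*+2)^2=\Lambda^{O(1)}$ of these subgraphs, so their total size is $m^{1+o(1)}$.

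Feasibility gives $\psi(f(x)-g(y))\le d(x,y)$ for all pairs in a block. By item 1 of Proposition 3.1, Lemma 4.2 therefore applies to each $H_{I,I'}$. Multiply the costs of the resulting networks by $P$, and glue them in.

**Lower bound.** Suppose that a block network joins $x^-$ to $y^+$, and put $r=\psi(f(x)-g(y))$. Then $r\in J$ and $r\le d(x,y)\le1+\eta$. By (5),
$$
\sigma(x,y)=c(d(x,y))-c(r)\le P\,(d(x,y)-r)\le P\,e(x,y).
$$
The right side is at most the cost in that network.

**Small slack.** Let $(x,y)$ be a target pair with $\sigma\le w_*$, and let $I\ni f(x)$ and $I'\ni g(y)$. Then
$$
I-I'\subset[c(1-\eta)-3w_*,\ c(1)+2w_*].
$$
By (5), this set lies in the interior of $c(J)$. So $(I,I')$ is a block, and in particular $f(x)>g(y)$.

Take a walk of length $d(x,y)$ from $x^-$ to $y^+$ in $H$, and a node $v$ on it. The source attaining $F(v)$ also reaches $y^+$. Feasibility and item 2 give $F(v)-g(y)\le c(1+\eta)\le P$. Thus
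$$
F(v)-P\le g(y)<f(x)\le F(v),
$$
and the whole walk lies in $H_{I,I'}$. Hence $e(x,y)=d(x,y)-r\le P\sigma(x,y)$. The block network has cost at most
$$
P(17P\sigma+8P\delta)\le17P^3(\sigma+\delta C),
$$
because $C\ge c(1-\eta)\ge1/P$.

We may therefore take $\alpha=\max\{17P^3,\,1+P/w_*\}$. The bound on the arc costs follows by undoing the normalization. ∎

### A.5 Proof for Proposition 4.4

Put $\delta=\varepsilon/(3\alpha^2)$. For feasible potentials, let
$$
\mathcal D=\langle f,\hat\mu\rangle-\langle g,\hat\nu\rangle,\qquad G=\mathrm{OPT}-\mathcal D\ge0 .
$$
Every plan satisfies $\langle C,\pi\rangle=\mathcal D+\langle\sigma,\pi\rangle$.

**Bounded potentials.** Before each round, shift $f$ and $g$ by a common constant so that $\min g=0$. Then $f\le c(U)$. Replace $f$ by $\max\{f,0\}$ and $g$ by $\min\{g,c(U)\}$. This preserves feasibility and does not decrease $\mathcal D$. All arc costs are now polynomially bounded.

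**One round.** Build the network of Proposition 4.3. Round its costs up to multiples of $\delta$ divided by its number of nodes. Then
$$
\sigma\le K\le\alpha\big(\sigma+\delta(C+1)\big).
$$
Fact 2.1 gives $\Gamma,\pi,f_1,g_1$. The lower bound on $K$, and the upper bound applied to an optimal plan for $C$, give
$$
G\le\Gamma\le\alpha\big(G+\delta(\mathrm{OPT}+1)\big).\tag{6}
$$
Set
$$
f^+=\frac{f+f_1/\alpha-\delta}{1+\delta},\qquad g^+=\frac{g+g_1/\alpha}{1+\delta}.
$$
These potentials are feasible, since
$$
(1+\delta)\big(f^+(x)-g^+(y)\big)\le f(x)-g(y)+\sigma(x,y)+\delta C(x,y)=(1+\delta)C(x,y).
$$
Their value satisfies $(1+\delta)\mathcal D^+=\mathcal D+\Gamma/\alpha-\delta$. Using $\mathcal D^+\le\mathrm{OPT}$ and (6), we get
$$
G^+\le(1-1/\alpha)\,G+\delta(\mathrm{OPT}+1).
$$

**Termination.** Initially $G=\mathrm{OPT}$. After $\lceil\alpha\ln(1/\delta)\rceil=m^{o(1)}$ rounds, $G\le2\alpha\delta(\mathrm{OPT}+1)$. Solve one more network, and return its plan with $B=\mathcal D+\Gamma$. By (6),
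$$
\langle C,\pi\rangle\le B\le\mathrm{OPT}+3\alpha^2\delta(\mathrm{OPT}+1)=(1+\varepsilon)\mathrm{OPT}+\varepsilon .
$$
Each round takes time $m^{1+o(1)}\varepsilon^{-1/(1+\beta)}$. ∎

### A.6 Proof for Theorem 4.5

On the range where (1) holds,
$$
t\,\Phi'(t)\le(1+\Lambda)^2\,\Phi(t).\tag{7}
$$
Indeed, $\Phi'\ge\Phi'(t)/(1+\Lambda)$ on $[t/(1+1/\Lambda),t]$, and this interval has length $t/(1+\Lambda)$.

Use Definition 4.1 with $R=2U$, enlarging $U$ to $m$ if necessary. Let $T=\Phi^{-1}(2U)$. Let $\Phi_*$ equal $\Phi$ on $[0,T]$ and continue affinely with slope $\Phi'(T)$. Then $\Phi_*\le\Phi$, and $\Phi_*$ satisfies (1) on the whole half-line with $\Lambda=m^{o(1)}$.

For $t$ in the range of Lemma A.1, set $c(r)=\Phi_*(r/t)$. By (7), $c(2U)\le m^{O(1)}$. Run Proposition 4.4 with accuracy $\varepsilon/2$, and accept if $B\le1+\varepsilon$.

If $t\ge W_\Phi$, then $\mathrm{OPT}\le1$ and we accept. Conversely, an accepted plan is integral and has $\Phi_*$-cost at most $2$. It therefore uses only pairs with $\Phi_*(\hat d/t)\le2U$, where $\Phi_*=\Phi$. By convexity, $\|\pi\|_\Phi\le(1+\varepsilon)t$.

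This is an $\varepsilon$-test, and Lemma A.1 completes the proof. ∎

### A.7 Proof for Theorem 5.2

**From cycles to pairs.** Take a directed graph with $m$ arcs and no isolated nodes. Color its nodes independently and uniformly from $\mathbb Z/k\mathbb Z$, and keep the arcs that increase the color by one [2]. Split each node of color $0$ into $s_i$, with its outgoing arcs, and $s_i'$, with its incoming arcs.

This gives a graph with layers $0,\dots,k$ and $O(m)$ designated pairs $(s_i,s_i')$. A directed path joining a designated pair is a $k$-cycle of the original graph. A given $k$-cycle produces such a path with probability at least $k^{-k}$.

Forget the directions, and call the result the *core*. Let $D_{ij}$ be the least number of edges on a path from $s_i$ to $s_j'$ in the core. Then $D_{ij}\ge k$, with equality exactly when a directed path exists.

Split the designated pairs into $O(m/N)$ batches of size at most $N\le m$. We show how one estimate of OW decides whether a batch, indexed by $1\le i\le N$, contains an $i$ with $D_{ii}=k$.

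**Parameters.** Apply Definition 5.1 with $R=m^3$ and Definition 4.1 with $R=m^7$. Both conditions persist when $\Lambda$ increases, so we may use a common $\Lambda=m^{o(1)}$.

Let $c$ and $\kappa$ be as in (2). Then $c(1)=1$, and $\kappa$ is a subgradient of $c$ at $1$. From $c(0)=0$ and (7), $1\le\kappa\le(1+\Lambda)^2$. Put
$$
\theta=\frac1{100\Lambda\kappa},\qquad w=\frac\theta N,\qquad \rho=\frac\theta k,\qquad \Delta=\min\Big\{\rho,\frac{w^{1+\beta}}\Lambda\Big\}\ge N^{-(1+\beta)}m^{-o(1)} .
$$

**The graph.** Give each core edge length $\rho$. Add *marked* nodes $S,T,x_i,y_i$ and the following edges.

| Edge | Length |
|---|---|
| $Sx_i$ | $c^{-1}(1-\kappa iw)$ |
| $x_is_i$ | $\tfrac12+iw-k\rho$ |
| $s_i'y_i$ | $\tfrac12-iw$ |
| $y_iT$ | $c^{-1}(1+\kappa iw)$ |

To make the graph connected, also join $S$ to every core node by an edge of length $10$.

**The measures.** Let $U_0=2\lceil\tfrac32\Phi(t_0)\rceil$. Both measures put mass $1/U_0$ at each $x_i$ and each $y_i$. In addition, $\hat\nu$ puts mass $1/U_0$ at $T$. The remaining mass of each measure is at $S$.

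A *chain* is a sequence of marked nodes from $S$ to $T$. Its cost is the sum of $c(d(u,v))$ over its hops $(u,v)$. For any plan, $U_0\pi$ is a unit flow from $S$ to $T$ on the marked nodes. Conversely, a chain without repetitions defines a plan, by shifting mass $1/U_0$ along each hop.

Hence the optimal transport cost is $1/U_0$ times the least cost of a chain. The same holds with any rescaling of $c$.

**If some $D_{ii}=k$.** The chain $S,x_i,y_i,T$ costs at most $(1-\kappa iw)+1+(1+\kappa iw)=3$. Since $3\Phi(t_0)\le U_0$, we obtain
$$
W_\Phi\le1/t_0 .
$$

**If every $D_{ii}>k$.** We claim that every chain costs at least $3+\Delta$.

The function $c$ is superadditive. So we may split hops until each follows a shortest path with no marked interior node. A hop using an edge of length $10$ costs at least $10$, so assume there is none.

A hop along $Sx_i$ or $y_jT$ costs at least $0.99$. Every other hop passes through the core and has length at least $1-2\theta$. It costs at least $1-2\kappa\theta\ge0.9$. Thus four or more hops cost at least $3.6>3+\Delta$.

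The only remaining chains are $S,x_i,y_j,T$. Their cost is
$$
2-\kappa(i-j)w+c\big(1+(i-j)w+\rho(D_{ij}-k)\big).
$$
If $D_{ij}>k$, the subgradient inequality bounds this below by $3+\kappa\rho$. If $D_{ij}=k$, then $i\ne j$ and $w\le|i-j|w\le1/\Lambda$. In that case (2) bounds it below by $3+w^{1+\beta}/\Lambda$. This proves the claim.

Now put $h=\Delta/(10(1+\Lambda)^2)$, and suppose that $W_\Phi\le(1+h)/t_0$. Then some chain satisfies
$$
\sum c\big(d(u,v)/(1+h)\big)\le U_0/\Phi(t_0)\le3+2m^{-3}.
$$
Inequality (7) holds for $c$ wherever $c\le m$, since $\Phi(t_0)\le m^6$. Integrating it shows that removing the factor $1+h$ multiplies each term by at most $e^{\Delta/10}$. As $\Delta\ge m^{-2-o(1)}$, the chain then costs less than $3+\Delta$ for large $m$. This contradicts the claim, so
$$
W_\Phi>(1+h)/t_0,\qquad h\ge N^{-(1+\beta)}m^{-o(1)} .
$$

**Integer lengths.** All lengths lie in $[m^{-o(1)},10]$. Multiply them by $m^4$ and round up. Apart from the scaling, this changes $W_\Phi$ by a factor at most $1+m^{-4+o(1)}$, which is negligible compared with $1+h$. The instance has $\Theta(m)$ edges and polynomially bounded integer data.

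**Running time.** Take $N=\lfloor m^{\gamma/(1+\beta)-\xi/2}\rfloor$. Then $h/m^{-\gamma}\to\infty$, so the assumed algorithm distinguishes the two cases. Repeat each call $O(\log m)$ times to control errors, and use $O(k^k)$ colorings. The total time is
$$
\widetilde O\Big(\frac mN\,m^{1+\gamma/(1+\beta)-\xi}\Big)=\widetilde O(m^{2-\xi/2}).
$$

**Orlicz-EPT.** Before scaling, take $b=1$, $\lambda=0$ and $w_1=w_2\equiv10$. Move mass $1/2$ of each measure from $S$ to $\hat s$. This is an Orlicz-EPT instance with $\mu(V)=\nu(V)$. A chain through $\hat s$ costs at least $10$, so the argument is unchanged. ∎

## Appendix B. Examples of $N$-functions

**Standard functions.** Let $\chi(t)=t\Phi''(t)/\Phi'(t)$. If $\chi\le\Lambda/2$ on $\{\Phi\le R\}$, then
$$
\Phi'((1+h)t)/\Phi'(t)\le(1+h)^{\Lambda/2}\le1+\Lambda h
$$
in the range of Definition 4.1. This is (1) with $\beta=1$.

For curvature, take $t_0=\Phi^{-1}(R)$ and $\kappa=c'(1)\ge1$. Suppose that $1/A\le\chi\le A/2$ on $[t_0/2,2t_0]$, with $A\ge2$. For $|r-1|\le1/A$ we get $c'(r)\ge1/2$, and hence $c''(r)\ge1/(3A)$. So (2) holds with $\beta=1$ and $\Lambda=6A$.

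For the four standard functions, $\chi$ equals, respectively,
$$
p-1,\qquad \frac{te^t}{e^t-1},\qquad 1+2t^2,\qquad \frac{t}{(1+t)\log(1+t)} .
$$
In each case both conditions hold with $\Lambda=O(\log R)$.

**Doubling functions.** If $\Phi(2t)\le A\Phi(t)$ for all $t$, then
$$
\Phi'(2t)\le\Phi(4t)/(2t)\le A^2\Phi'(t)/2 .
$$
So (1) holds with $\beta=0$ and a constant $\Lambda$.

**Intermediate exponents.** Define $\Phi'$ on $[1,2)$ and extend it by $\Phi'(2t)=2\Phi'(t)$. For $\beta=0$ take $\Phi'=1$ on $[1,2)$. For $0<\beta<1$ take
$$
\Phi'(t)=1+\tfrac12(t-1)^\beta+\tfrac12\big(1-(2-t)^\beta\big).
$$
In both cases (1) holds with a constant $\Lambda$, by scaling. At $t=1$, the derivative jumps if $\beta=0$. Otherwise it differs from $\Phi'(1)$ by at least $|t-1|^\beta/4$ on both sides, for $t$ near $1$. Since $\Phi(2t)=4\Phi(t)$, condition (2) holds with a constant $\Lambda$ and a suitable power of two as $t_0$.
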